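# DIVERSITY, NOT SIZE: LANGUAGE GENERATION IN THE LIMIT WHEN THE MATROID OF MEANINGS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To avoid paraphrasing itself, a generator needs some idea of which sentences are paraphrases. The theory of novelty in language generation in the limit supplies this as a known span, and for a known matroid every countable class of languages of infinite rank can be generated. We determine how far this survives when the matroid (finitary and loopless) is unknown, and is drawn together with the language from a known class. In general no number of examples suffices. What matters is their diversity $D_q$, the Hill number of order $q$, which we extend to matroids and which bounds the Vendi score from above for linear ones.

For $k\ge2$ hypotheses whose finite common-independence capacities are at most $\rho$, and for $0\le q\le2$, a generator can succeed whenever the diversity of $t$ examples exceeds the power mean of order $1-q$ of the $k$ numbers $t,\dots,t,\rho$. At $q=1$ this is $\rho^{1/k}t^{1-1/k}$. Our lower bound matches it exactly when $k\mid\rho\mid t$, even if the language is known. An eventual promise $D_q\ge g(t)$, with $g$ known, serves all countable classes if and only if $\limsup g(t)/t\ge1$ for $q<1$, $\limsup\log g(t)/\log t\ge1$ for $q=1$, and $g$ is unbounded for $q>1$. If $D_1\ge t^{\beta-o(1)}$ with $0\le\beta\le1$, the best asymptotic fraction of valid and novel outputs, in the worst case over countable classes, is exactly $\beta$. The thresholds come from a Caro–Wei theorem for matroid intersection.

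## 1 INTRODUCTION

To a tax lawyer, a thousand clauses of the tax code say a thousand things and a thousand love poems say one. To a poet it is the other way round. A generator that has seen clauses and poems in equal numbers, and does not know who is reading, can never be sure of saying something new. Yet both readers find its data diverse: after an even number $t$ of examples, each assigns them a Vendi score of $\sqrt{2t}$. We show that this example is exactly extremal.

In the model of Kleinberg & Mullainathan (2024), a generator watches an enumeration of an unknown language and must eventually produce unseen strings of it. Anonymous (2026) strengthens "unseen" to "outside the span of everything said". For a matroid span, such as a partition into topics, that paper proves that a countable class is generatable in the limit exactly when its languages have infinite rank (its Theorem 5.2). As its discussion notes, the span must be known. In practice the span belongs to the evaluator, as the learned equivalence of NoveltyBench does (Zhang et al., 2025).

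**An unknown span.** We let a hypothesis be a language together with a matroid. The lawyer and the poet show that the theorem then fails, already for two hypotheses with the same language. Their two matroids form the cross of Anonymous (2026, Proposition 7.2), which was built to study novelty in two respects at once. Any extension of the theorem must therefore assume something about the examples. The natural assumption is that they are diverse under the true matroid, and the question is how diverse they must be.

**Three regimes.** Diversity is usually reported as an effective number of topics, with an order $q$ that sets how much frequent topics weigh. The answer depends sharply on $q$ (Table 1). Below order one, the examples must be almost perfectly deduplicated. Above it, any known rate of divergence is enough, although divergence at an unknown rate is not. Order one, the usual Vendi score, is the boundary, and its growth exponent is the fraction of outputs that can be guaranteed new (Theorem 6.1).

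**Table 1: The diversity needed.** The middle column is for $k\ge2$ hypotheses and overlap at most $\rho$ (Definition 2.1), as $t\to\infty$. Its first three entries are optimal when $k\mid\rho\mid t$. The lower bound in the last row needs $k-1$ to be a prime power and $\rho(k-1)^2\mid t$.

| order | threshold at round $t$ (Theorem 4.1) | $D_q\ge g(t)$ serves all countable classes iff (Theorem 5.1) |
|---|---|---|
| $0\le q<1$ | $\sim(1-1/k)^{1/(1-q)}\,t$ | $\limsup g(t)/t\ge1$ |
| $q=1$ | $\rho^{1/k}\,t^{1-1/k}$ | $\limsup\log g(t)/\log t\ge1$ |
| $1<q\le2$ | $\to k^{1/(q-1)}\rho$ | $g$ is unbounded |
| $2<q\le\infty$ | between $(k-1)\rho$ and $k\rho$ | $g$ is unbounded |

**Diversities multiply.** One inequality gives all the thresholds. At order one it says that if $t$ examples have diversities $D^1,\dots,D^k$ under $k$ loopless matroids, then at least $t\prod_i(D^i/t)$ of them form a set that is independent in all $k$. The same holds with Vendi scores for linear matroids.

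**Related work.** From Anonymous (2026) we take the success criterion, Lemma 3.1 and the two-armed cross. Metric novelty (Li et al., 2026) also measures the spread of the examples, but in a known metric. The closest threshold is that of Mehrotra et al. (2025): all countable classes tolerate contamination exactly when its frequency vanishes. Our row $q<1$ is an analogue with duplicates in place of invalid examples, and Theorem 5.2(a) borrows their summable error budgets. Our priority rule is adapted from Charikar & Pabbaraju (2025).

Diversities of order $q$ are due to Hill (1973), and their spectral versions to Friedman & Dieng (2023) and Pasarkar & Dieng (2024). The principal partition of a matroid is classical (Tomizawa, 1976; Fujishige, 1980), and Soto (2013) used the device of working block by block. Theorem 3.2 extends the bound of Caro (1979) and Wei (1981). The fractional colouring bound for matroid intersections (see Aharoni et al., 2024) gives a common independent set of size $\min_iD^i_\infty/k$. It sees only the densest part of each matroid, so it does not reach finite orders. The geometry in Theorem 4.1(c) is the standard extremal example for fractional matchings (Füredi, 1981). To our knowledge, generation under an unknown span has not been studied before, and Theorem 3.2 and Corollary 3.3 are new for general matroids.

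## 2 MODEL

### 2.1 Generation under an unknown matroid

The universe $\mathcal X$ is countably infinite and has a fixed enumeration. All matroids are finitary and loopless, and logarithms are natural. In a *topic matroid*, $\mathcal X$ is partitioned into topics, and a set spans the topics that it meets.

A *hypothesis* is a pair $h=(L_h,M_h)$, where $M_h$ is a matroid on $\mathcal X$ with closure $\mathrm{cl}_h$, and $L_h\subseteq\mathcal X$ has infinite rank in $M_h$. The generator knows a class $\mathcal H$ of hypotheses. The adversary fixes a target $h\in\mathcal H$ and a *stream* $x_1,x_2,\dots$ in $L_h$, which may repeat or omit strings. At round $t$ the generator, which is deterministic and gets no feedback, outputs $y_t=G(x_{1:t})$. It *succeeds for $h$* if
$$y_t\in L_h\setminus\mathrm{cl}_h(E_t),\qquad E_t=\{x_1,\dots,x_t,y_1,\dots,y_{t-1}\}.$$

A *topic class* is one in which every language is $\mathcal X$ and every matroid is a topic matroid. A *listing* is an enumeration of all of $\mathcal X$ without repeats. All but one of our lower bounds use only topic classes and listings.

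The *capacity* of a set $A$ in finitely many matroids is the supremum of the sizes of the finite subsets of $A$ that are independent in all of them.

**Definition 2.1** (Overlap). For finite nonempty $I\subseteq\mathcal H$, let $\mathrm{cap}(I)$ be the capacity of $\bigcap_{h\in I}L_h$ in the matroids $M_h$, $h\in I$. The *overlap* of a finite class is the largest finite value of $\mathrm{cap}(I)$, or $0$ if there is none.

### 2.2 Diversity in a matroid

A sample $x_{1:t}$ and a matroid $M$ induce a loopless matroid on the positions $[t]$, with rank $r(A)=r_M(\{x_s:s\in A\})$. Its *principal partition* is built by repeatedly contracting the densest part. Put $F_0=\emptyset$. While $F_{j-1}\ne[t]$, let
$$r_j(B)=r(B\cup F_{j-1})-r(F_{j-1}).$$
Let the *block* $B_j$ be the largest nonempty $B\subseteq[t]\setminus F_{j-1}$ that maximizes $|B|/r_j(B)$, call the maximum $d_j$, and put $F_j=F_{j-1}\cup B_j$. This is well defined (Lemma A.1). The *multiplicity* of a position $s\in B_j$ is $m(s)=d_j\in[1,t]$.

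Write $\mathfrak M_a(u_1,\dots,u_n)=(\frac1n\sum_iu_i^a)^{1/a}$ for the power mean, which is the geometric mean at $a=0$ and the minimum at $a=-\infty$.

**Definition 2.2** (Diversity). For $0\le q\le\infty$,
$$D^M_q(x_{1:t})=\mathfrak M_{1-q}\Big(\frac t{m(1)},\dots,\frac t{m(t)}\Big).$$
We write $D_q^h(t)$ for $D_q^{M_h}(x_{1:t})$.

Diversity lies in $[1,t]$ and is non-increasing in $q$, and $D_0$ is the rank. In a topic matroid, $m(s)$ is the number of examples in the topic of $x_s$. So $D_q$ is then the *Hill number* $(\sum_ip_i^q)^{1/(1-q)}$ of the positive topic frequencies $p_i$, with the usual limits at $q=1,\infty$.

**Proposition 2.3** (Vendi scores). *Let $M$ be the linear matroid of unit vectors $\varphi(x)$ in a Hilbert space. Let $\mathrm{VS}_q$ be the Vendi score, the Hill number of the positive eigenvalues of $\frac1t\sum_s\varphi(x_s)\varphi(x_s)^*$. Then $\mathrm{VS}_q\le D^M_q$, with equality if any two of the vectors are equal or orthogonal.*

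So for linear matroids our guarantees remain true with Vendi scores in place of $D_q$. Our lower bounds use only topic matroids, where the two agree.

## 3 ONE INEQUALITY: DIVERSITIES MULTIPLY

The following dichotomy is contained in Proposition 7.1 of Anonymous (2026).

**Lemma 3.1** (Escape or exhaustion). *Fix matroids $M_1,\dots,M_k$. If $A$ has infinite capacity, then $A\not\subseteq\bigcup_i\mathrm{cl}_i(E)$ for every finite $E$. Otherwise $A\subseteq\bigcup_i\mathrm{cl}_i(C)$ for some finite $C\subseteq A$.*

In particular, if $\mathrm{cap}(I)=\infty$, then after any history some output succeeds for all of $I$. To use this, we must turn diversity in each matroid separately into independence in all of them.

**Theorem 3.2** (Caro–Wei for matroid intersection). *Any $k$ loopless matroids on $[t]$, with multiplicities $m_1,\dots,m_k$, have a common independent set of size at least*
$$\sum_{s=1}^t\frac1{w(s)},\qquad\text{where}\quad w(s)=1+\sum_{i=1}^k\big(m_i(s)-1\big).$$

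*Proof idea.* Run the greedy algorithm in order of increasing $w$, testing independence separately in each block. In a block of density $d$, any $j$ accepted elements span at most $(d-1)j$ others. So the weight $1/w$ of the rejected elements can be charged to accepted ones, each of which ends with total at most one. Proofs in Appendix A. □

For one matroid the bound equals the rank. With one matroid for each edge of a graph, making its two ends parallel, it is the Caro–Wei bound.

Define the *threshold*
$$\Theta_q(k,\rho,t)=\mathfrak M_{1-q}(\underbrace{t,\dots,t}_{k-1},\rho)\quad(0\le q\le2),\qquad\Theta_q=\Theta_2\quad(q>2).$$
Dropping the terms in $t$ shows that
$$\Theta_q(k,\rho,t)\le\rho\,k^{1/(\min(q,2)-1)}\qquad(q>1).\tag{1}$$

**Corollary 3.3** (Diversities multiply). *Suppose that a sample of length $t$ lies in a set of capacity at most $\rho$ in $k$ matroids, where it has diversities $D^1_q,\dots,D^k_q$. Then for $0\le q\le2$,*
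$$\mathfrak M_{1-q}(D_q^1,\dots,D_q^k)\le\Theta_q(k,\rho,t).$$
*In particular $t\prod_i(D_1^i/t)\le\rho$. For every $0\le q\le\infty$ we have $\min_iD_q^i\le\Theta_q(k,\rho,t)$, and this last bound also holds with fewer than $k$ matroids.*

A common independent sample has $D_1^i=t$ for all $i$. So the capacity of a nonempty set *equals* the supremum of $t\prod_i(D_1^i/t)$ over its samples. Anonymous (2026) shows that infinite rank in each matroid does not force infinite capacity, and this formula says exactly what does.

## 4 THE THRESHOLD FOR FINITE CLASSES

**Theorem 4.1** (The price of an unknown matroid). *Let $k\ge2$ and $\rho\ge1$ be integers.*

(a) (Upper bound.) *For each $0\le q\le\infty$, every class of at most $k$ hypotheses and overlap at most $\rho$ has a generator that succeeds, for every target $h$ and stream in $L_h$, at every round with $D^h_q(t)>\Theta_q(k,\rho,t)$.*

(b) (Exact lower bound.) *If $k\mid\rho$, there are a topic class of $k$ hypotheses with overlap $\rho$ and a listing with two properties. From round $\rho$ on, every output fails for some hypothesis. Yet $D_q^h(t)=\Theta_q(k,\rho,t)$ for every $h$, every $0\le q\le2$ and every multiple $t$ of $\rho$.*

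(c) (Large orders.) *If $k-1$ is a prime power, there are $k$ hypotheses with topic matroids and overlap $\rho$, and a stream in all their languages, with the following property. At every multiple $t$ of $t_0=\rho(k-1)^2$, every output fails for some hypothesis, while for all $h$ and $q$,*
$$D^h_q(t)=(k-1)\rho=\Theta_2(k,\rho,t_0).$$

*Proof idea.* By Corollary 3.3, the consistent hypotheses whose diversity exceeds the threshold have infinite capacity, so one output serves them all. Part (b) is the example below. Part (c) takes its topics from the parallel classes of an affine plane. Proofs in Appendix B. □

**Example 4.2** (The cross with $k$ arms). Split $\mathcal X$ into $k$ *arms*, and each arm into $\rho/k$ infinite *cells*. In $M_i$, each cell of arm $i$ is a topic, and every other string is a topic by itself. The listing visits the $\rho$ cells cyclically, in an order that also visits the arms cyclically, and shows the first unshown string of each. The lawyer and the poet are the case $k=\rho=2$.

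If the matroid is known, rank above $\rho$ already forces the consistent languages to have an intersection of infinite rank, so $D_q>\rho$ suffices. Not knowing it therefore costs a factor tending to $k^{1/(q-1)}$ for $1<q\le2$, and an unbounded factor for $q\le1$.

## 5 COUNTABLE CLASSES: THREE REGIMES

Fix $0\le q\le\infty$ and $g:\mathbb N\to[1,\infty)$. A stream in $L_h$ is *$(q,g)$-diverse for $h$* if $D^h_q(t)\ge g(t)$ for all large $t$. A class is *$(q,g)$-generatable* if some generator succeeds at all but finitely many rounds, for every target and every such stream. The generator knows $q$ and $g$, but not when the promise starts to hold.

**Theorem 5.1** (Which promises suffice).

(a) *Let $k\ge2$. Every class of at most $k$ hypotheses is $(q,g)$-generatable if and only if*
$$\text{for every integer }\rho\ge1,\quad g(t)>\Theta_q(k,\rho,t)\ \text{ for infinitely many }t.\tag{$*_k$}$$
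*At $q=1$ this says that $g(t)/t^{1-1/k}$ is unbounded.*

(b) *Every countable class is $(q,g)$-generatable if and only if*
$$\begin{cases}\limsup g(t)/t\ge1&\text{for }q<1,\\ \limsup\log g(t)/\log t\ge1&\text{for }q=1,\\ \limsup g(t)=\infty&\text{for }q>1.\end{cases}$$

*In each negative case, a finite topic class and a single listing defeat every generator.*

*Proof idea.* Finitely many hypotheses that are never refuted all find the stream diverse, so they have infinite capacity. The generator serves as long an initial segment of the unrefuted hypotheses as it can. Conversely, if $(*_k)$ fails, a cross with enough cells keeps the promise for all $k$ hypotheses at once. Proofs in Appendix C. □

For $q>1$ every divergent rate works, and by (1) finite classes need no rate at all. One would expect the rate to be dispensable, but it is not.

**Theorem 5.2** (When the rate must be known).

(a) *Every countable class has a generator that eventually succeeds on every stream in $L_h$ with $\log D^h_1(t)/\log t\to1$, where $h$ is the target. This includes the streams with $D^h_q(t)/t\to1$ for some $q<1$.*

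(b) *There is a countable topic class on which every generator fails infinitely often, for some target $h$ and some listing with $D^h_q(t)\to\infty$ for all $q\le\infty$.*

*Proof idea.* For (a), allow the $z$-th hypothesis a deficit of $2^{-z-1}$ in the exponent, and multiply. For (b), one hypothesis has the columns of a grid as its topics, while the $j$-th sees lasting novelty only within the first $j$ columns. The adversary spreads examples over $j$ columns until the generator stays among them, and then increases $j$. Proofs in Appendix C. □

## 6 BELOW THE THRESHOLD: THE EXPONENT IS A RATE

When the examples are too repetitive for every round to succeed, some fraction of the rounds still can. Let $\sigma^h(t)$ be the fraction of the first $t$ rounds that succeed for $h$.

**Theorem 6.1** (The rate of novelty).

(a) *Every countable class has a generator with the following property. For each target $h$ there is $T_h$ such that, on every stream in $L_h$, all outputs from round $T_h$ on lie in $L_h$, and for all $t\ge3$,*
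$$\sigma^h(t)\ge\frac{\log D_1^h(t)}{\log t}-\frac{1+\log\log t}{\log t}-\frac{T_h}t.$$

(b) *For integers $1\le b<k$, there are a topic class of $k$ hypotheses and a listing with $\log D_1^h(t)/\log t\to b/k$ for all $h$, on which every generator has $\liminf\sigma^h(t)\le b/k$ for some $h$.*

*Proof idea.* The generator imitates the latest example. Its output is novel for every hypothesis under which that example escapes the span of a slowly growing finite set. The failures then occur at a set of positions of rank at most $\log t$, and these positions contribute almost nothing to the entropy. Part (b) is a cyclic version of the cross. Proofs in Appendix D. □

Part (a) needs no promise. On streams with $D_1^h(t)\ge t^{\beta-o(1)}$ it gives $\liminf\sigma^h(t)\ge\beta$. For $\beta<1$, part (b) with $b/k$ slightly above $\beta$ shows that no larger constant holds for all classes.

## 7 DISCUSSION

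The assumption of a known matroid can be traded for diversity of the examples, and the theorems above give the terms of the trade. They also separate diversity scores by what they certify. A score of order two that grows like $\log\log t$ permits eventual novelty for every countable class. A score of order one that grows like $t^{0.99}$ does not, and neither does a sample in which 99% of the examples open a new topic. Our generators are not claimed to be computable, and novelty here means leaving a span by any margin, however small.

**Open problems.** (1) *The remaining constants.* What is the exact threshold for $q>2$, and for overlap smaller than $k$? (2) *Margins.* What replaces Corollary 3.3 when outputs must keep a fixed distance from a linear span? (3) *Beyond matroids.* The principal partition needs submodularity. Is there a notion of diversity that does the same work for the locally Noetherian spans of Anonymous (2026)?

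## REFERENCES

R. Aharoni, E. Berger, H. Guo, and D. Kotlar. Coloring, list coloring, and fractional coloring in intersections of matroids. arXiv:2407.08789, 2024.

Anonymous. Spanning, not counting: Novelty in language generation in the limit, from finiteness to compactness. Submitted to ICLR 2027, 2026.

Y. Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

M. Charikar and C. Pabbaraju. Exploring facets of language generation in the limit. *COLT*, 2025.

D. Friedman and A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. *TMLR*, 2023.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5, 1980.

Z. Füredi. Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica*, 1, 1981.

M. O. Hill. Diversity and evenness: A unifying notation and its consequences. *Ecology*, 54, 1973.

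J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.

J. Li, V. Raman, and A. Tewari. On generation in metric spaces. arXiv:2602.07710, 2026.

A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Language generation with infinite contamination. arXiv:2511.07417, 2025.

A. P. Pasarkar and A. B. Dieng. Cousins of the Vendi score: A family of similarity-based diversity metrics for science and machine learning. *AISTATS*, 2024.

J. A. Soto. Matroid secretary problem in the random-assignment model. *SIAM Journal on Computing*, 42, 2013.

N. Tomizawa. Strongly irreducible matroids and principal partition of a matroid into strongly irreducible minors. *Electronics and Communications in Japan*, 59, 1976.

V. K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.

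Y. Zhang et al. NoveltyBench: Evaluating language models for humanlike diversity. *COLM*, 2025.

## A THE PRINCIPAL PARTITION AND THE INEQUALITY

### A.1 The toolbox

**Lemma A.1** (Principal partition; standard). *The blocks are well defined, and $d_1>d_2>\dots\ge1$. Moreover:*

(i) *$|B|\le d_j\,r_j(B)$ for all $B\subseteq B_j$;*

(ii) *$r(A)\ge\sum_jr_j(A\cap B_j)\ge\sum_{s\in A}1/m(s)$ for all $A\subseteq[t]$.*

*Proof. The blocks.* The function $B\mapsto d_1r(B)-|B|$ is nonnegative and submodular, so its zeros are closed under union, and $B_1$ is the largest zero. For nonempty $B$ disjoint from $B_1$, the function is positive at $B\cup B_1$. This says that $|B|<d_1r_2(B)$. So the contraction by $B_1$ is loopless and has maximum density below $d_1$, and we may iterate. Densities are at least one because rank is at most size.

*The inequalities.* Part (i) is the definition of $d_j$. Submodularity gives
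$$r(A\cap F_j)-r(A\cap F_{j-1})\ge r_j(A\cap B_j).$$
Summing over $j$ gives the first inequality of (ii), and (i) gives the second. □

*Proof of Lemma 3.1.* A common independent set has at most $|E|$ points in each $\mathrm{cl}_i(E)$. So one with more than $k|E|$ points is not covered by these closures. If the capacity is finite, let $C\subseteq A$ be a common independent set of maximum size. A point of $A$ outside every $\mathrm{cl}_i(C)$ could be added to $C$, so there is none. □

### A.2 Proposition 2.3: Vendi scores

*Proof. Diversity is a Hill number.* Let $p$ be the non-increasing probability vector with $r_j(B_j)$ entries equal to $d_j/t$, for each $j$. Since $|B_j|=d_jr_j(B_j)$, we have $\sum_ip_i^q=\frac1t\sum_s(t/m(s))^{1-q}$. So $D_q$ is the Hill number of $p$.

*Majorization.* Let $\Sigma=\frac1t\sum_s\varphi(x_s)\varphi(x_s)^*$. It has trace one and $r([t])$ positive eigenvalues, as many as $p$ has entries. Let $\Lambda(n)$ be the sum of the $n$ largest. The orthogonal projection $P_j$ onto the span of $\{\varphi(x_s):s\in F_j\}$ has rank $r(F_j)$. Ky Fan's principle, that $\operatorname{tr}(P\Sigma)\le\Lambda(\operatorname{rank}P)$ for every orthogonal projection $P$, gives
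$$\Lambda(r(F_j))\ge\operatorname{tr}(P_j\Sigma)\ge|F_j|/t.$$
The partial sums of $p$ equal $|F_j|/t$ at $n=r(F_j)$ and are linear in between, while $\Lambda$ is concave. So the eigenvalues majorize $p$. Hill numbers are Schur-concave (Marshall et al., 2011), and hence $\mathrm{VS}_q\le D_q$. For equal or orthogonal vectors the eigenvalues are the topic frequencies, which gives equality. □

### A.3 Theorem 3.2: Caro–Wei for matroid intersection

*Proof. The algorithm.* Each block $B_j$ of each of the $k$ matroids carries a *block matroid*, with rank function $r_j$. Scan $[t]$ in order of non-decreasing $w$, starting from $J=\emptyset$. Add $s$ to $J$ if, for each of the $k$ blocks $B$ that contain $s$, the set $(J\cup\{s\})\cap B$ is independent in the block matroid. Otherwise reject $s$, and let it *blame* one block where the test fails. By Lemma A.1(ii), the final $J$ is independent in every matroid.

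*One block.* Fix a block $B$ of one matroid, with density $d$, and let $R$ be the set of elements that blame it. For $\theta>0$, let $R_\theta$ and $J_\theta$ be the sets of elements of $R$ and of $J\cap B$ with $1/w>\theta$. In the block matroid, each element of $R_\theta$ is spanned by the elements of $J\cap B$ scanned before it, and these lie in $J_\theta$. So $R_\theta\cup J_\theta$ has rank $|J_\theta|$, and Lemma A.1(i) gives
$$|R_\theta|\le(d-1)|J_\theta|.$$
Integrating over $\theta>0$,
$$\sum_{s\in R}\frac1{w(s)}\le\sum_{s\in J\cap B}\frac{d-1}{w(s)}.$$

*All blocks.* Sum over all blocks of all $k$ matroids. Every rejected element appears once on the left. An accepted $s$ appears once per matroid on the right, with $d=m_i(s)$. Therefore
$$\sum_{s\notin J}\frac1{w(s)}\le\sum_{s\in J}\frac{w(s)-1}{w(s)}=|J|-\sum_{s\in J}\frac1{w(s)}.\qquad\square$$

### A.4 Corollary 3.3: diversities multiply

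*Proof.* Write $\mathbb E$ for the average over positions, and put $a=1-q$. A common independent set of positions carries distinct strings that form a common independent set. So Theorem 3.2 gives $\mathbb E[1/w]\le\rho/t$. For $a\ne0$ we have $(D^i_q/t)^a=\mathbb E[m_i^{-a}]$. Let $f(u)=(1+u)^{-a}-1$, so that $f(0)=0$.

*Case $0<a\le1$.* The function $f$ is convex on $[0,\infty)$, hence superadditive. Applying this to the numbers $m_i(s)-1$ gives
$$\sum_im_i(s)^{-a}\le k-1+w(s)^{-a}.$$
Since $z\mapsto z^a$ is concave and increasing, $\mathbb E[w^{-a}]\le(\rho/t)^a$. Thus
$$\sum_i(D_q^i)^a\le(k-1)t^a+\rho^a,$$
which is the claim.

*Case $-1\le a<0$.* Now $f$ is concave, hence subadditive, and $z\mapsto z^a$ is convex and decreasing. So all three inequalities of the previous case are reversed. Dividing the last by $k$ and raising it to the negative power $1/a$ gives the claim.

*Case $a=0$.* Since $\prod_im_i(s)\ge w(s)$, Jensen's inequality gives
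$$\sum_i\log(D_1^i/t)=-\mathbb E\log\prod_im_i\le\mathbb E\log(1/w)\le\log(\rho/t).$$

*The minimum.* A minimum is at most any power mean, and $D_q\le D_2$ for $q>2$. If there are fewer than $k$ matroids, add free matroids on $[t]$. They have diversity $t$, so they change neither the minimum nor the common independent sets. □

## B THE THRESHOLD FOR FINITE CLASSES

*Proof of Theorem 4.1. (a).* At round $t$, let $I$ be the set of hypotheses whose language contains the sample and for which $D_q^h(t)>\Theta_q(k,\rho,t)$. If $I$ is empty, output anything. Otherwise $\mathrm{cap}(I)=\infty$, because a finite capacity would be at most $\rho$, contradicting Corollary 3.3. By Lemma 3.1, some output succeeds for all of $I$. The target belongs to $I$ at every round covered by the statement.

*(b), the overlap.* Take Example 4.2. A nonempty proper subfamily omits some $M_i$, and arm $i$ is then an infinite common independent set. In particular, each hypothesis has infinite rank. A set is independent in all $k$ matroids exactly when it meets each cell at most once. So the overlap is $\rho$.

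*(b), failure.* By round $\rho$ every cell has been visited. From then on, an output in arm $i$ lies in $\mathrm{cl}_i(E_t)$.

*(b), diversity.* If $\rho\mid t$, each cell holds $t/\rho$ examples. Under $M_i$, a fraction $1/k$ of the positions have $t/m(s)=\rho$, and the rest have $t/m(s)=t$. So $D_q=\mathfrak M_{1-q}(t,\dots,t,\rho)$.

*(c), the class.* Let $n=k-1$, and let $\Pi$ be an affine plane of order $n$. It has $n^2$ points and $k$ parallel classes of $n$ lines each, and any two points lie on a line. Let
$$\mathcal X=Z\sqcup Y_1\sqcup\dots\sqcup Y_k,\qquad Z=[\rho]\times\Pi\times\mathbb N,$$
with each $Y_i$ countably infinite. Put $L_i=\mathcal X\setminus Y_i$. The topics of $M_i$ are the singletons outside $Z$ and the sets $\{c\}\times\ell\times\mathbb N$, for $c\in[\rho]$ and $\ell$ a line of the $i$-th parallel class.

A nonempty subfamily that omits $i$ has infinite capacity, witnessed by $Y_i$. The full family has common language $Z$. Two strings of $Z$ share a topic in some matroid exactly when they have the same first coordinate. So the full family has capacity $\rho$, and this is the overlap.

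*(c), the stream.* Visit the $\rho n^2$ sets $\{c\}\times\{v\}\times\mathbb N$ cyclically, showing a new string each time. When $\rho n^2\mid t$, each $M_i$ sees $\rho n$ topics of equal frequency, so $D_q=\rho n$. An output in $Z$ is then novel for no hypothesis, and an output in $Y_i$ lies outside $L_i$. Finally,
$$\Theta_2(k,\rho,\rho n^2)=\frac{n+1}{n/(\rho n^2)+1/\rho}=\rho n.\qquad\square$$

## C COUNTABLE CLASSES

**The priority rule.** Suppose that at round $t$ the sample determines finite subfamilies $\emptyset=I_{t,0}\subseteq I_{t,1}\subseteq\dots\subseteq I_{t,t}$. Take the largest $n$ such that $I_{t,n}$ is empty or has infinite capacity. Output the first string that succeeds for all its members, which exists by Lemma 3.1. Then the output succeeds for $h$ whenever $h\in I_{t,z}$ and $\mathrm{cap}(I_{t,z})=\infty$ for some $z\le t$.

### C.1 Theorem 5.1: which promises suffice

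*Proof. Sufficiency.* Assume either that $|\mathcal H|\le k$ and $(*_k)$ holds, or that $\mathcal H$ is countable and $(*_k)$ holds for all $k\ge2$. Enumerate $\mathcal H\times\mathbb N$ as $(h_z,T_z)_{z\ge1}$. Call $z$ *alive at $t$* if $x_1,\dots,x_t\in L_{h_z}$ and $D_q^{h_z}(s)\ge g(s)$ whenever $T_z\le s\le t$. Use the priority rule with
$$I_{t,n}=\{h_z:z\le n,\ z\text{ alive at }t\}.$$

On a stream that is $(q,g)$-diverse for $h$, some $z$ with $h_z=h$ is alive forever. An index that dies stays dead, so $I_{t,z}$ is eventually a fixed family $I\ni h$. The stream is $(q,g)$-diverse for every member of $I$. Choose $k\ge|I|$ for which $(*_k)$ holds. If $\mathrm{cap}(I)=\rho<\infty$, then $\rho\ge1$, and Corollary 3.3 gives
$$g(t)\le\min_{h'\in I}D_q^{h'}(t)\le\Theta_q(k,\rho,t)$$
for all large $t$, contradicting $(*_k)$. So $\mathrm{cap}(I)=\infty$, and the generator eventually succeeds.

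*Necessity.* Suppose that $g(t)\le\Theta_q(k,\rho,t)$ for all large $t$. Take the cross with $k$ arms and $2R$ cells, where $R$ is a large multiple of $k$. For $t\ge2R$, each cell holds at most $\lceil t/(2R)\rceil\le t/R$ examples. Each arm holds a fraction at most $1/k+1/t$ of them. So under $M_i$ we have $t/m(s)\ge R$ on arm $i$, and $t/m(s)=t$ elsewhere.

- If $q<1$, put $a=1-q$. Then $D_q^a\ge(1-\frac1k)t^a+\frac1kR^a-t^{a-1}$. This is at least $\Theta_q(k,\rho,t)^a$ once $R^a\ge\rho^a+k$.
- If $q=1$, then $\log D_1\ge(1-\frac1k)\log t+\frac1k\log R-\frac{\log t}t$. This is at least $\log\Theta_1(k,\rho,t)$ once $\log R\ge\log\rho+k$.
- If $q>1$, then $D_q\ge R$, which exceeds the bound (1) for large $R$.

So the listing is $(q,g)$-diverse for all $k$ hypotheses. The generator's outputs on it do not depend on the target, and from round $2R$ on each of them fails for some hypothesis. Hence some hypothesis fails infinitely often. This proves (a). It also shows that all countable classes are $(q,g)$-generatable exactly when every $(*_k)$ holds.

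*The three regimes.* For $q<1$, the ratio $\Theta_q(k,\rho,t)/t$ tends to $(1-1/k)^{1/(1-q)}$. For $q=1$, the ratio $\log\Theta_1(k,\rho,t)/\log t$ tends to $1-1/k$. Both limits are below one and tend to one as $k\to\infty$, which gives the first two conditions. For $q>1$, the threshold is bounded in $t$ by (1), and it is at least $\rho$ for $t\ge\rho$. So $(*_k)$ holds exactly when $g$ is unbounded. □

### C.2 Theorem 5.2: when the rate must be known

*Proof. (a), the generator.* List the class as $h_1,h_2,\dots$, with repetitions if it is finite. Use the priority rule with
$$I_{t,n}=\big\{h_z:z\le n,\ x_1,\dots,x_t\in L_{h_z},\ D_1^{h_z}(t)\ge t^{1-2^{-z-1}}\big\}.$$
By the product form of Corollary 3.3, every nonempty $I_{t,n}$ has capacity at least $t\prod_{z\ge1}t^{-2^{-z-1}}=\sqrt t$. If the target is $h_z$, then $h_z\in I_{t,z}$ for large $t$. Also $\sqrt t$ eventually exceeds the overlap of $\{h_1,\dots,h_z\}$. From then on $\mathrm{cap}(I_{t,z})=\infty$, and the generator succeeds.

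*(a), smaller orders.* If $D_q/t\to1$ with $q<1$, then $\mathbb E[m^{q-1}]\to1$. So the fraction of positions with $m>2$ tends to zero. Hence $\log(t/D_1)=\mathbb E\log m\le\log2+o(\log t)$.

*(b), the class.* Let $\mathcal X=\mathbb N\times\mathbb N$, with columns $\{j\}\times\mathbb N$ for $j\ge1$. The topics of $M_0$ are the columns. For $j\ge1$, each string in the first $j$ columns is a topic of $M_j$ by itself, and all the other strings form one *big topic*. All these matroids have infinite rank.

*(b), the listing.* Fix a generator. We build the stream in stages $j=1,2,\dots$ by simulating it.

- If $t$ is a perfect square, show the first unshown string of $\mathcal X$.
- At the other rounds of stage $j$, choose a column with the fewest examples among the first $j$, and show an unshown string of it.

A stage ends after its first round at which the output fails for $M_0$. The square rounds make the stream a listing. It depends only on the generator, so it can be fixed in advance.

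*Case I: stage $j$ begins at round $t_j$ and never ends.* The big topic of $M_j$ holds at most $t_j+\sqrt t$ of the first $t$ examples, and every other topic holds at most one. So $D_\infty\to\infty$ under $M_j$. Eventually the examples meet the big topic and each of the first $j$ columns. Every later output succeeds for $M_0$, so it lies outside those columns. It therefore lies in the big topic and fails for $M_j$.

*Case II: every stage ends.* The generator fails for $M_0$ infinitely often. Fix $j$, and let stage $j$ begin at round $t_j$. A column chosen at a non-square round $s\ge t_j$ had the fewest examples among at least $j$ columns, hence at most $s/j$ of them. So at any round $t\ge t_j$, every column holds at most
$$\max\{t_j,\ t/j+1\}+\sqrt t$$
examples. Thus $\liminf D_\infty\ge j$ under $M_0$. Since $j$ is arbitrary, $D_\infty\to\infty$.

In both cases $D_q\ge D_\infty$ completes the proof. □

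## D THE RATE OF NOVELTY

*Proof of Theorem 6.1. (a), preparation.* List the class as $(L_1,M_1),(L_2,M_2),\dots$, with repetitions if it is finite. For finite index sets $\emptyset\ne I\subseteq A$, consider the capacity of $L_A=\bigcap_{i\in A}L_i$ in the matroids $M_i$, $i\in I$. Whenever it is finite, use Lemma 3.1 to fix a finite set $C_{A,I}$ with
$$L_A\subseteq\bigcup_{i\in I}\mathrm{cl}_i(C_{A,I}).$$
Let $W_n$ be the union of these sets over $A\subseteq[n]$. The sets $\emptyset=W_0\subseteq W_1\subseteq\cdots$ are finite. Let $n_t$ be the largest $n\le t$ with $|W_n|\le\log t$. Then $n_t$ is non-decreasing, tends to infinity, and does not depend on the stream.

*(a), the generator.* At round $t$, let
$$A=\{i\le n_t:x_1,\dots,x_t\in L_i\},\qquad I=\{i\in A:x_t\notin\mathrm{cl}_i(W_{n_t})\}.$$
If $I=\emptyset$, output $x_t$. Otherwise $L_A$ has infinite capacity in the matroids indexed by $I$. Indeed, if it did not, then $x_t\in L_A$ would lie in $\mathrm{cl}_i(C_{A,I})\subseteq\mathrm{cl}_i(W_{n_t})$ for some $i\in I$. So by Lemma 3.1 the generator can output a string of $L_A$ outside $\bigcup_{i\in I}\mathrm{cl}_i(E_t)$.

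*(a), the failures.* Let the target $h$ have index $z$, and let $T_h$ be the first round with $n_t\ge z$. From that round on, $z\in A$ and the output lies in $L_z$. Fix $t\ge3$, and put
$$U=\{s\le t:x_s\in\mathrm{cl}_z(W_{n_t})\},\qquad u=|U|/t.$$
A round $s\in[T_h,t]$ outside $U$ has $z\in I$, because $W_{n_s}\subseteq W_{n_t}$, and so it succeeds. Hence
$$\sigma^h(t)\ge1-u-T_h/t.\tag{2}$$

*(a), the entropy.* Under $M_z$ the positions in $U$ have rank at most $|W_{n_t}|\le\log t$. So $\sum_{s\in U}1/m(s)\le\log t$ by Lemma A.1(ii). If $u>0$, Jensen's inequality gives
$$\frac1t\sum_{s\in U}\log\frac t{m(s)}\le u\log\frac{\log t}u\le\log\log t+1,$$
and the outer inequality is trivial if $u=0$. Every other position has $\log(t/m(s))\le\log t$. Therefore
$$\log D_1^h(t)\le(1-u)\log t+\log\log t+1.$$
Together with (2), this proves (a).

*(b).* Let $\mathcal X=\mathbb Z_k\times\mathbb N$, with arms $\{j\}\times\mathbb N$. In $M_i$, each string of the arms $i+1,\dots,i+b$ is a topic by itself, and the other $k-b$ arms together form one topic. List $\mathcal X$ by visiting the arms cyclically.

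Under each $M_i$, a fraction $b/k+O(1/t)$ of the positions have $t/m(s)=t$, and on the others $t/m(s)\to k/(k-b)$. So $\log D_1/\log t\to b/k$.

From round $k$ on, every arm has been visited, so an output in arm $j$ can succeed only for the $b$ hypotheses $j-b,\dots,j-1$. Hence $\sum_h\sigma^h(t)\le b+k^2/t$. A sum of lower limits is at most the lower limit of the sum, so $\liminf\sigma^h(t)\le b/k$ for some $h$. □
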